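# Multi-Head Transformer DDPMs Memorize up to the XORSAT Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A large enough diffusion denoiser can store its training set. It is harder to say how many samples training actually stores in a denoiser of a given size, and existing answers for attention models need either a warm start or exponential width. We answer this question exactly for a one-layer Transformer denoiser with $H$ heads and $K$ key–value slots per head. All parameters are trained by stochastic gradient descent from random initialization, with a large step size for the keys. The training set is any nearly orthogonal family of $M$ vectors, and $M$ may be any power of the dimension. We derive the limiting learning curve and the limiting distribution of the per-sample reconstruction error. Both show a sharp transition in the load $c=M/(HK)$. If $c\le c_H$, then $O(M)$ iterations reconstruct all but an arbitrarily small fraction of the samples to any fixed accuracy. If $c>c_H$, almost every sample stays above a fixed error floor. Here $c_1=0$ and $c_2=1/2$, while $c_3\approx0.918,\ c_4\approx0.977,\dots$ are the satisfiability thresholds of random XORSAT. The same constants decide whether training on a mixture of $M$ Gaussians reaches the Bayes risk. The mechanism is that the keys learn a noise-robust random hash of the data, after which the values solve the resulting sparse linear system.

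## 1 Introduction

Denoising Diffusion Probabilistic Models (DDPMs) are trained to recover data from noisy observations (Ho et al., 2020). On a finite dataset, the loss is minimized by storing the dataset, and trained models do sometimes reveal individual examples (Carlini et al., 2023; Somepalli et al., 2023). To predict when this happens, one needs to know the capacity that training attains. It may be far below the capacity of the architecture.

Two recent papers study this problem for attention. Anonymous (2027) defines sample-specific memorization through reconstruction from noise and shows that a single head attracts its input toward an empirical prototype. That analysis uses exactly one prototype per mode, initialized near that mode. It leaves open both multiple heads and unequal numbers of prototypes and modes. Wu & Cao (2027) prove that a softmax denoiser memorizes from random initialization, using width $\exp(\Theta(d^b))$ with $b>1/2$ for $d^{1+o(1)}$ samples in dimension $d$. Neither result locates the capacity. We therefore ask:

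*How many samples does a randomly initialized Transformer denoiser of a given size learn to memorize, and how does it store them?*

| Work | Model | Initialization | Memory size | Sharp size threshold |
|---|---|---|---|---|
| Zhang et al. (2026) | ReLU | no dynamics | at least one unit per sample | ✗ |
| Latourelle-Vigeant et al. (2026) | kernel | zero | infinite | ✗ |
| Anonymous (2027) | one head | warm start | one prototype per mode | ✗ |
| Wu & Cao (2027) | one head | random | $\exp(\Theta(d^b))$ | ✗ |
| This paper | $H\ge2$ heads | random | $1/c_H$ slots per sample | ✓ |

Table 1: Results on memorization by diffusion denoisers. Step sizes and data models differ between rows.

### 1.1 Main Contributions

1. **Exact training dynamics from random initialization.** For every number of heads and every load, we compute the limiting loss and memorization rate throughout training (Theorem 1). The answer is the same for all nearly orthogonal datasets, including those with far more samples than dimensions.

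2. **A sharp capacity threshold.** Training memorizes if and only if the load is at most $c_H$ (Theorem 2 and Corollary 1). With three heads, $1.09$ slots per sample suffice. With one head, no constant number suffices, although one slot per sample could represent the dataset. The same threshold governs Bayes-optimal learning of a Gaussian mixture (Corollary 2).

3. **A hashing mechanism.** Each sample is attracted to a *composite prototype*, which is the sum of one value from each head (Proposition 1). Slots are shared between samples, and memorization succeeds when the interference between them can be cancelled.

### 1.2 Related Works

**Theory of memorization in diffusion models.** Buchanan et al. (2025) predict a capacity transition by comparing the losses of two surrogate denoisers. Zhang et al. (2026) describe local minima of ReLU denoisers. Bonnaire et al. (2025) find that the memorization time grows linearly with the sample size, and analyze a random-feature model. Latourelle-Vigeant et al. (2026) obtain exact risk curves for kernels. Li et al. (2026) study population training of a Transformer denoiser. To our knowledge, no earlier work identifies the constant in the capacity attained by training a multi-head denoiser.

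**Capacity and training of Transformers.** Mahdavi et al. (2024) and Nichani et al. (2024) give capacity bounds for attention by constructing weights. Barnfield et al. (2026) obtain sharp thresholds for linear associative memories. The idea that one large gradient step can create useful features is due to Ba et al. (2022) and Damian et al. (2022), among others.

**Hashing and sparse random matrices.** Storing an item as a sum of hashed table entries is the principle of retrieval data structures (Chazelle et al., 2004; Dietzfelbinger & Pagh, 2008) and hash embeddings (Svenstrup et al., 2017). There the designer supplies the hash and the queries are noiseless. For $H\ge3$, the constants $c_H$ are the thresholds of XORSAT and cuckoo hashing (Dubois & Mandler, 2002; Dietzfelbinger et al., 2010; Pittel & Sorkin, 2016). The rank formula behind Theorem 2 is known for closely related ensembles (Coja-Oghlan et al., 2020), and our derivation of it adapts the method of Bordenave et al. (2011). Our contribution is to prove that DDPM training produces this structure.

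## 2 Problem Formulation

**Data distribution.** Given $\mu_1,\dots,\mu_M\in\mathbb R^d$ and $\rho\ge0$, let
$$x_0=\mu_Y+\rho g,\qquad x_t=\sqrt{\bar\alpha_t}\,x_0+\sqrt{1-\bar\alpha_t}\,\epsilon .$$
Here $Y$ is uniform on $[M]$, the vectors $g,\epsilon$ are independent standard Gaussians, and $\bar\alpha_1,\dots,\bar\alpha_T\in(0,1)$. Put $\sigma_t^2=(1-\bar\alpha_t)/\bar\alpha_t$.

The case $\rho=0$ is finite-sample training on the dataset $\{\mu_m\}$. The case $\rho>0$ is training on fresh samples from a Gaussian mixture. In both cases we call $m\in[M]$ a *mode*.

**Assumption 1.** *For some fixed $\zeta>0$, we have $M^{3\zeta}\le d\le M^{1/\zeta}$ and*
$$\big|\langle\mu_m,\mu_n\rangle/d-\mathbb 1\{m=n\}\big|\le M^{-\zeta}\quad\text{for all }m,n.$$

Independent Gaussian or sign vectors satisfy this with high probability whenever $M$ and $d$ are polynomially related.

**Learning model.** Slot $k\in[K]$ of head $h\in[H]$ has a key $w_{hk}\in\mathbb R^d$ and a value $v_{hk}\in\mathbb R^d$. Each noise level has a scalar gate $u_t$. The denoiser is
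$$f(\Theta;y,t)=(1-u_t)\frac{y}{\sqrt{\bar\alpha_t}}+u_t\sum_{h,k}b_{hk}(y)\,v_{hk},\qquad b_{hk}(y)=\frac{e^{\langle w_{hk},y\rangle}}{\sum_l e^{\langle w_{hl},y\rangle}}.\tag{1}$$

**Remark 1.** Model (1) keeps the gated residual form used by Anonymous (2027). It has several heads and separate keys and values, as in Transformer memory layers (Lample et al., 2019).

**Training objective and algorithm.** The loss is $L(\Theta)=\frac12\mathbb E\|f(\Theta;x_t,t)-x_0\|^2$, with $t$ uniform on $[T]$. Each iteration of stochastic gradient descent (SGD) draws $B$ independent copies of $(Y,t,g,\epsilon)$ and updates all parameters along the averaged gradient. The step sizes are $\eta_w$ for keys, $\eta$ for values and $\eta_u$ for gates. They do not change during training.

**Assumption 2.** *The quantities $H,T,\rho,\bar\alpha_t$, $\kappa\ge9$ and $\eta\in(0,\frac1{32H}]$ are fixed, and $M\to\infty$ with $M/(HK)\to c\in(0,\infty)$. Initially $u_t=1$ and, independently,*
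$$w_{hk}\sim\mathcal N\Big(0,\frac{\kappa^2\log K}{d}I\Big),\qquad v_{hk}\sim\mathcal N\Big(0,\frac{\delta^2}{d}I\Big),\qquad\delta=M^{-\zeta}.$$
*Moreover $B=\lceil M\log^2M\rceil$, $\eta_u=\eta T/(Md)$ and $\eta_w\ge M^{C_0}/\sqrt d$, where $C_0$ is a sufficiently large constant depending only on $\kappa$ and $\rho$.*

The choice $\eta_w=\eta$ is allowed when $d$ is a large power of $M$. We write $\Theta^{(s)}$ for iterate $s$ and $\Theta(\tau)=\Theta^{(\lfloor\tau M/\eta\rfloor)}$.

**Generalization and memorization.** The per-dimension risk of an oracle that knows the mode, when the within-mode variance is $s$, is
$$R_{\rm Or}(s)=\frac1{2T}\sum_t\frac{s\,\sigma_t^2}{s+\sigma_t^2}.$$
For memorization we use the criterion of Anonymous (2027).

**Definition 1.** *Fix $\gamma\in(0,1)$. The memorization rate $\mathcal M(\Theta;\beta,t)$ is the fraction of $m\in[M]$ such that*
$$\Pr\big(\|f(\Theta;x_t,t)-x_0\|^2/(2d)\le\beta\ \big|\ Y=m\big)\ge1-\gamma .$$

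## 3 Main Theoretical Results

Section 3.1 describes the training dynamics, Section 3.2 the threshold, and Section 3.3 the mechanism. All three involve the following random tree. Put $\lambda=Hc$.

**Definition 2.** *The Poisson hypertree $\mathcal T$ has a root edge $o$ with $H$ vertices. Every vertex independently receives $\mathrm{Poi}(\lambda)$ further edges, each with $H-1$ new vertices. For a finite set $E\ni o$ of edges, let $G_E=(|e\cap e'|)_{e,e'\in E}$, and let $\pi_E$ be the spectral measure of $G_E$ at $o$. Let $\pi$ be the weak limit of $\pi_E$ as $E$ exhausts $\mathcal T$ (Lemma 1). Set*
$$\xi_\theta=\int e^{-2\theta x}\,\pi(dx),\qquad\xi_\infty=\pi(\{0\}),\qquad\nu_\theta=\mathbb E\,\xi_\theta\quad(0\le\theta\le\infty).$$

### 3.1 DDPM Training from Random Initialization

Let $\theta(\tau)$ and $\bar u_t(\tau)$ solve
$$\theta'=\frac1T\sum_t\bar u_t^2,\qquad\bar u_t'=\sigma_t^2-\bar u_t(\sigma_t^2+\rho^2+\nu_\theta),\qquad\theta(0)=0,\quad\bar u_t(0)=1.\tag{2}$$
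Define
$$\ell_t(u,\xi)=\tfrac12\big[(1-u)^2\sigma_t^2+u^2(\rho^2+\xi)\big],\qquad R(\tau)=\frac1T\sum_t\ell_t\big(\bar u_t(\tau),\nu_{\theta(\tau)}\big).$$

**Theorem 1.** *Under Assumptions 1 and 2, the following hold in probability for every $\tau>0$.*

*(i) The learning curve converges:*
$$\int_0^\tau\big|L(\Theta(\tau'))/d-R(\tau')\big|\,d\tau'\to0 .$$

*(ii) For every $t$, and every $\beta$ at which the right side is continuous,*
$$\mathcal M(\Theta(\tau);\beta,t)\to\Pr\big(\ell_t(\bar u_t(\tau),\xi_{\theta(\tau)})\le\beta\big).$$

The variable $\xi_\theta$ is the per-dimension error with which the attention layer stores a typical mode. It remains random in the limit, because different modes collide with different numbers of others. The limits depend neither on the dataset nor on the relation between $M$ and $d$.

### 3.2 Sample-Specific Memorization and the Capacity Threshold

Set $c_1=0$ and $c_2=1/2$. For $H\ge3$, define $x_H>0$ and $c_H$ by
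$$\frac{x_H(1-e^{-x_H})}{1-e^{-x_H}-x_He^{-x_H}}=H,\qquad c_H=\frac{x_H}{H(1-e^{-x_H})^{H-1}}.\tag{3}$$

**Theorem 2.** *As $\tau\to\infty$,*
$$\theta(\tau)\to\infty,\qquad\bar u_t(\tau)\to\frac{\sigma_t^2}{\sigma_t^2+\rho^2+\nu_\infty},\qquad R(\tau)\to R_{\rm Or}(\rho^2+\nu_\infty).$$
*If $c\le c_H$, then $\xi_\infty=0$ almost surely. If $c>c_H$, let $q$ be the largest solution of $q=1-\exp(-\lambda q^{H-1})$ and put $x=\lambda q^{H-1}$. Then*
$$\Pr(\xi_\infty>0)=q^H,\qquad\nu_\infty=q^H-\frac{1-e^{-x}-xe^{-x}}{c}>0.\tag{4}$$

Unresolved collisions therefore act like extra within-mode variance $\nu_\infty$.

**Corollary 1 (zero–one law).** *Let $\rho=0$ and fix $t$.*

*(i) If $c\le c_H$, then for all $\beta,\varepsilon>0$ and every sufficiently large fixed $\tau$, we have $\mathcal M(\Theta(\tau);\beta,t)\ge1-\varepsilon$ with probability tending to one.*

*(ii) If $c>c_H$, there is $\beta_0>0$ such that $\mathcal M(\Theta(\tau);\beta_0,t)\to0$ in probability for every $\tau>0$.*

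Above the threshold, the attention layer still stores a fraction $1-q^H$ of the samples exactly in the limit. However, the gate is shared. It opens the residual connection to help the other samples, and this lets noise into every reconstruction.

**Corollary 2 (generalization).** *Let $\rho>0$. The Bayes risk per dimension tends to $R_{\rm Or}(\rho^2)$. The limit of $R(\tau)$ equals this value if and only if $c\le c_H$.*

Thus a mixture with polynomially many modes is learned without a warm start, using only a constant factor more slots than modes.

### 3.3 Memorization Mechanism: Composite-Prototype Attraction

**Proposition 1.** *The first SGD step assigns a route $k(m)\in[K]^H$ to all but a vanishing fraction of the modes, with the following properties.*

*(i) For fixed $r$, any $r$ distinct modes receive any $r$ prescribed routes with probability $(1+o(1))K^{-Hr}$, uniformly.*

*(ii) Put $z_m=\sum_hv_{h,k_h(m)}$. With probability tending to one, the following holds at every iteration $1\le s\le\tau M/\eta$ and for every routed $m$. A fresh input from mode $m$ satisfies*
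$$\big\|f(\Theta^{(s)};x_t,t)-\big((1-u_t)x_t/\sqrt{\bar\alpha_t}+u_tz_m\big)\big\|\le1/M,$$
*except with probability smaller than every power of $1/M$.*

*(iii) At $\Theta(\tau)$, the empirical law of $\|z_m-\mu_m\|^2/d$ converges weakly, in probability, to the law of $\xi_{\theta(\tau)}$.*

Part (ii) is the multi-head form of the empirical-prototype attraction of Anonymous (2027). With one head, two samples that collide share a prototype and can only be averaged. With several heads, their other slots can cancel the interference. Memorization amounts to solving the $M$ equations $z_m=\mu_m$ in $HK$ unknown vectors.

The next result shows that failure above the threshold is not caused by stopping early. It also shows that memorization below the threshold destroys generalization.

**Proposition 2.** *Let $\rho=0$ and let the $\mu_m$ be independent $\mathcal N(0,I)$ vectors. The following hold with probability tending to one.*

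*(i) For the learned routes, every choice of values has $\sum_{m\ \rm routed}\|z_m-\mu_m\|^2\ge(\nu_\infty-o(1))Md$.*

*(ii) A fresh $x_0\sim\mathcal N(0,I)$ has $\|f(\Theta(\tau);x_t,t)-x_0\|^2/(2d)\ge\ell_t(\bar u_t(\tau),1)-o(1)$.*

For $c\le c_H$, the bound in (ii) tends to $1/2$ as $\tau\to\infty$. This is the error of always predicting zero.

### 3.4 Proof Idea, Technical Novelty, and Limitations

**Proof idea of Theorems 1 and 2.** At initialization, each noisy input attends to a few slots, and these depend on its noise. The first step adds signed multiples of the input to the keys of those slots. Later noisy versions of the same sample correlate with these additions, so they all select the same slot. Symmetry makes that slot uniform. The softmax then saturates and the keys stop moving. The values perform gradient descent on a sparse least-squares problem whose local geometry is $\mathcal T$. The threshold is the load at which $\pi$ acquires an atom at zero.

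**Technical novelty.** When $M\gg d$, the samples are linearly dependent, so their logits cannot be treated as independent. We decouple any fixed number of modes and show that this suffices to control both the interference and the local geometry. Some modes may receive no stable route, and these might all attend to the same slot. An energy estimate shows that they are harmless wherever they attend.

**Limitations and potential extensions.** The large key step and the $\sqrt{\log K}$ scale of the initial logits are essential to the proof. Other training regimes may have other thresholds. The data are nearly orthogonal, and the results are asymptotic. Memorization here means reconstruction from noise. We make no claim about sampling from pure noise, which can behave differently (Latourelle-Vigeant et al., 2026).

## 4 Numerical Values

Table 2 evaluates (3) and (4). We ran no training experiments. For $H\ge3$, the fraction of exactly stored samples drops discontinuously from one at the threshold.

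| Heads $H$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Threshold $c_H$ | 0 | 0.5 | 0.918 | 0.977 | 0.992 |
| Slots per sample $1/c_H$ | $\infty$ | 2 | 1.089 | 1.024 | 1.008 |
| $1-q^H$ as $c\downarrow c_H$ | 1 | 1 | 0.31 | 0.11 | 0.04 |

Table 2: Capacity attained by SGD.

## 5 Conclusion

We determined the learning curve, memorization rate and capacity of a multi-head denoiser trained from random initialization with a large key step. For a fixed parameter budget, the number of heads decides how much of that budget training can use. It remains open whether small key steps can beat $c_H$ by rerouting samples, and what the reverse process generates from composite prototypes.

---

Appendix A fixes notation and states five lemmas. Appendix B deduces the main results from them, and Appendix C proves the lemmas.

## A Preliminaries

An event holds *with overwhelming probability* (w.o.p.) if its failure probability is *negligible*, meaning smaller than every power of $1/M$. The notation $\tilde O$ hides powers of $\log M$. Bounds on random quantities written with it hold w.o.p., uniformly over indices. Constants $C$ may depend on all fixed quantities, including $\tau$.

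We use the inequality of Carbery & Wright (2001): a nonzero polynomial $p$ of degree at most $n$ in Gaussian variables satisfies $\Pr(|p|\le\varepsilon\,\mathbb E|p|)\le Cn\varepsilon^{1/n}$, with $C$ absolute.

**Lemma 1.** *For $s>0$, the transform $\Xi_E(s)=\int\frac{s}{s+x}\pi_E(dx)$ increases with $E$. The weak limit $\pi$ exists, has transform $\sup_E\Xi_E$, and has mean at most $H$.*

Hence $\xi_\theta$ is $2H$-Lipschitz in $\theta$ and lies in $[e^{-2H\theta},1]$. It follows that (2) has a unique solution, and that
$$\bar u_t\in[u_*,1],\qquad u_*=\min_t\frac{\sigma_t^2}{\sigma_t^2+\rho^2+1}.$$

**The first batch.** Let example $j\le B$ of the first batch have mode $Y_j$, clean vector $x_j$, noisy vector $y_j$ and schedule coefficient $\alpha_j$. Put $I_m=\{j:Y_j=m\}$. Gaussian contributions to normalized inner products fluctuate by $\tilde O(d^{-1/2})=o(M^{-\zeta})$. Together with a Chernoff bound, this gives w.o.p.
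$$\begin{gathered}1\le|I_m|\le2\log^2M,\qquad0.9\le\|x_j\|^2/d,\ \|y_j\|^2/d\le2+\rho^2,\\ \langle x_j,y_j\rangle\ge\sqrt{\alpha_j}\,d/2,\qquad\langle x_i,x_j\rangle\ge d/2\ \text{ if }Y_i=Y_j,\\ |\langle x_i,x_j\rangle|,\ |\langle y_i,y_j\rangle|\le2M^{-\zeta}d\ \text{ if }Y_i\ne Y_j,\\ \big|\langle y_j,\mu_m\rangle/d-\sqrt{\alpha_j}\,\mathbb 1\{Y_j=m\}\big|\le2M^{-\zeta}.\end{gathered}\tag{5}$$
We condition on a first batch satisfying (5).

**Routes.** Fix a head and suppress its index. At initialization, define
$$b_{jk}=b_k(y_j),\qquad\chi_{jk}=\langle x_j,v_k\rangle/\delta=\tilde O(1),$$
$$\phi_{jk}=b_{jk}\Big(\chi_{jk}-\sum_lb_{jl}\chi_{jl}\Big),\qquad\Phi_{mk}=\sum_{j\in I_m}\sqrt{\alpha_j}\,\phi_{jk}.$$
Mode $m$ is *routed* if, in every head, the largest entry of $\Phi_m$ exceeds all others by at least $M^{-\zeta/4}$. The maximizers form its route $k(m)$, with indicator vector $a_m\in\{0,1\}^{HK}$. The *route hypergraph* has the slots as vertices and one edge per routed mode.

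**Lemma 2.** *Proposition 1(i) holds. Moreover, w.o.p. $\sum_{j\le B}b_{jk}\le M^{\zeta/2}$ for every slot.*

Put $\Gamma=\eta_w\sqrt d\ge M^{C_0}$. Call a family of keys *admissible* if each key is within distance $d^{-1/2}$ of its value at iteration 1.

**Lemma 3.** *With probability $1-o(1)$ over the first step, every admissible family has these properties.*

*(i) A fresh input from a routed mode $m$ satisfies $\|b(x_t)-a_m\|_1\le e^{-M/2}$ w.o.p.*

*(ii) For any fixed $x_0$ and $t$, with probability at least $1-M^{-10}$ over $\epsilon$, any two logits of $x_t$ in the same head differ by at least $\sqrt\Gamma$.*

**Truncation.** Fix an integer $\Delta$. A mode is *regular* if it is routed and each of its slots has degree at most $\Delta$. Let $A\in\{0,1\}^{M\times HK}$ have row $a_m$ for regular $m$ and zero rows otherwise. Put $G=AA^\top$, whose row sums are at most $H\Delta$.

We let $M\to\infty$ and then $\Delta\to\infty$. We write $o_*(1)$ for a quantity that tends to zero in probability in this iterated limit. The symbol $C_\Delta$ denotes constants bounded by $C^\Delta$. With $\varepsilon_\Delta=H\lambda^\Delta/\Delta!$, we have $C_\Delta\sqrt{\varepsilon_\Delta}\to0$.

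**Lemma 4.** *The route hypergraph converges locally in probability. Seen from a uniform mode, its limit is $\mathcal T$. Seen from a uniform slot, its limit is the subtree below a vertex of $\mathcal T$. The fraction of irregular modes is at most $2\varepsilon_\Delta$ with probability $1-o(1)$. Uniformly for bounded $\theta$, the empirical law of $(e^{-2\theta G})_{mm}$ is within Lévy distance $o_*(1)$ of the law of $\xi_\theta$, and $\operatorname{tr}e^{-2\theta G}/M=\nu_\theta+o_*(1)$.*

**Reference dynamics.** Let $U$ have rows $\mu_m$, and let $V_s$ have the values at iteration $s$ as its rows. Put
$$p_s=\frac1T\sum_t(u_t^{(s)})^2,\qquad\theta_s=\frac\eta M\sum_{1\le i<s}p_i,$$
$$V_1^\circ=0,\qquad V_{s+1}^\circ=V_s^\circ+\frac{\eta p_s}MA^\top(U-AV_s^\circ),\qquad D_s=V_s-V_s^\circ.$$
For a fresh example at iteration $s$, write $u=u_t^{(s)}$ and $b=b(x_t)$. Its residual $r=f-x_0$ is
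$$r=r^\circ+uD_s^\top b,\qquad r^\circ=(1-u)\sigma_t\epsilon+u(V_s^{\circ\top}b-x_0).\tag{6}$$
Let $\mathbb E_s$ denote expectation given the past, and put $\mathcal E_s=\mathbb E_s\|uD_s^\top b\|^2$.

**Lemma 5.** *Let $S=\lfloor\tau M/\eta\rfloor$. Outside an event of probability $o_*(1)$, the following hold for all $1\le s\le S$. The keys are admissible, the gates lie in $[u_*/2,2]$, $\|V_s\|_F^2\le M^3d$, the rows of $V_s^\circ$ have norm at most $C_\Delta\sqrt d$, and uniformly in $m$,*
$$\|(U-AV_s^\circ)_m\|^2/d=(e^{-2\theta_sG})_{mm}+o(1).\tag{7}$$
*Moreover, for any constant $C_\Delta$,*
$$\frac{C_\Delta}{Md}\Big(\|D_S\|_F^2+\sum_{1\le s<S}\mathcal E_s\Big)=o_*(1),\tag{8}$$
$$\max_{s\le S,\,t}\Big(|u_t^{(s)}-\bar u_t(\eta s/M)|+|\theta_s-\theta(\eta s/M)|\Big)=o_*(1).\tag{9}$$

## B Proof of Main Theorems

### B.1 Proof of Proposition 1

Part (i) is Lemma 2. Summing it over routes with $r=1$ shows that each mode is routed with probability $1-o(1)$. Part (ii) follows from Lemma 3(i) and the bounds on keys, gates and values in Lemma 5.

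For part (iii), (8) gives $\|AD_S\|_F^2\le H\Delta\|D_S\|_F^2=o_*(1)Md$. By (7) and (9), all but an $o_*(1)$ fraction of the modes therefore satisfy
$$\|z_m-\mu_m\|^2/d=(e^{-2\theta(\tau)G})_{mm}+o_*(1).$$
Now apply Lemma 4. The conclusions do not involve $\Delta$, so they hold as $M\to\infty$. ∎

### B.2 Proof of Theorem 1

(i) Apply Lemma 5 with $\tau+1$ in place of $\tau$. By (6) and Cauchy–Schwarz,
$$\big|L(\Theta^{(s)})-\tfrac12\mathbb E_s\|r^\circ\|^2\big|\le C_\Delta\sqrt{d\,\mathcal E_s}+\mathcal E_s.$$
By (8), the average of the right side over $s$ is $o_*(1)d$.

Irregular modes contribute at most $C_\Delta\varepsilon_\Delta d$ to $\mathbb E_s\|r^\circ\|^2$. For regular modes, we may replace $b$ by $a_m$ at negligible cost. Thus (7) and Lemma 4 give, uniformly in $s$,
$$\frac{\mathbb E_s\|r^\circ\|^2}{2d}=\frac1T\sum_t\ell_t(u_t^{(s)},\nu_{\theta_s})+o_*(1).$$
Conclude with (9). Iteration $0$ contributes $O(1/M)$ to the integral.

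(ii) By Proposition 1(ii), the residual of a routed mode is w.o.p. within $1/M$ of
$$u_t(z_m-\mu_m)+(1-u_t)\sigma_t\epsilon-u_t\rho g.$$
All but a vanishing fraction of the modes have $\|z_m-\mu_m\|^2\le2d$. For these modes, Gaussian concentration gives w.o.p.
$$\|r\|^2/(2d)=\ell_t\big(u_t,\|z_m-\mu_m\|^2/d\big)+o(1).$$
Proposition 1(iii) and (9) now give the claim at every continuity point. ∎

### B.3 Proof of Theorem 2

Since $\theta'\ge u_*^2$, we have $\theta\to\infty$ and $\nu_\theta\downarrow\nu_\infty$. The linear equation for $\bar u_t$ in (2) then gives the stated limits. It remains to determine $\xi_\infty$.

**Step 1: a recursion.** Truncate $\mathcal T$ at finite depth and fix $s>0$. For a vertex $v$, let $A_v$ be the incidence matrix of the subtree below $v$. Define $W_v$ by
$$s+W_v=\frac1{(s+A_v^\top A_v)^{-1}_{vv}}=\min_{y:\,y_v=1}\big(s\|y\|^2+\|A_vy\|^2\big).$$
The minimization splits over the edges $e$ directly below $v$. Edge $e$ contributes
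$$X_e=\min_y\Big[\Big(1+\sum_{i\in e\setminus v}y_i\Big)^2+\sum_{i\in e\setminus v}(s+W_i)y_i^2\Big]=\Big(1+\sum_{i\in e\setminus v}\frac1{s+W_i}\Big)^{-1},$$
and $W_v=\sum_eX_e$. By (12) below, $\Xi_E(s)=(1+\sum_{v\in o}(s+W_v)^{-1})^{-1}$.

All these quantities are monotone in the depth and in $s$. Let the depth tend to infinity, and then let $s\downarrow0$. With $1/0=\infty$, we obtain the distributional identities
$$\xi_\infty=\Big(1+\sum_{i=1}^H\frac1{W_i}\Big)^{-1},\qquad W=\sum_{l=1}^{\mathrm{Poi}(\lambda)}X_l,\qquad X=\Big(1+\sum_{i=1}^{H-1}\frac1{W_i}\Big)^{-1},$$
with independent copies on each right side.

Put $q=\Pr(W>0)$ and $x=\lambda q^{H-1}$. The number of positive $X_l$ is $\mathrm{Poi}(x)$. Hence $q=1-e^{-x}$ and $\Pr(\xi_\infty>0)=q^H$.

**Step 2: the mean.** When all $W_i$ are positive, $1-\xi_\infty=\sum_i\xi_\infty/W_i$. By symmetry, with $X$ and $W$ independent,
$$q^H-\nu_\infty=H\,\mathbb E\Big[\frac X{X+W};\ X>0,\ W>0\Big].$$
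The Poisson size-bias identity says that $\lambda\,\mathbb EF(X,W)=\mathbb E\sum_lF(X_l,\sum_{l'\ne l}X_{l'})$. For the integrand above, this sum is $1$ if at least two $X_l$ are positive and $0$ otherwise. Writing $P_2(x)=1-e^{-x}-xe^{-x}$, we get
$$\nu_\infty=\psi(q),\qquad\psi(q):=q^H-P_2(\lambda q^{H-1})/c.\tag{10}$$

**Step 3: a lower bound.** Let $q_*$ be the largest fixed point of $q\mapsto1-\exp(-\lambda q^{H-1})$. Let $n_M$ be the number of routed modes minus the rank of their vectors $a_m$. For every $\theta$,
$$n_M\le\dim\ker G\le\operatorname{tr}e^{-2\theta G}=M(\nu_\theta+o_*(1)).$$

Say that every vertex *supports* each of its edges at level $0$. An edge $e\ni v$ is *$j$-ready at $v$* if all its other vertices support it at level $j$. The vertex $v$ supports $e$ at level $j+1$ if some other edge is $j$-ready at $v$. By induction, support at level $j+1$ implies support at level $j$. On $\mathcal T$, support at level $j$ has probability $q_j$, where $q_0=1$ and $q_{j+1}=1-\exp(-\lambda q_j^{H-1})$. Thus $q_j\downarrow q_*$.

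Consider the edges supported at level $j+1$ by all their vertices. By Lemma 4, there are $(q_{j+1}^H+o(1))M$ of them. Each of their vertices has at least two $j$-ready edges, so they cover at most $(P_2(\lambda q_j^{H-1})+o(1))HK$ vertices. Their rank is at most this number. Letting $j\to\infty$ gives, in probability,
$$n_M/M\ge\psi(q_*)-o(1).\tag{11}$$
Comparing the two bounds on $n_M$ yields $\nu_\infty\ge\psi(q_*)$.

**Step 4: the threshold.** If $H=1$, then $q=1-e^{-\lambda}>0$ and we are done. Let $H\ge2$. Positive fixed points correspond to solutions $x>0$ of
$$c=\mathcal C(x):=\frac x{H(1-e^{-x})^{H-1}}.$$
At such a point,
$$\psi=\frac{P_2(x)}\lambda\big(\varpi(x)-H\big),\qquad\varpi(x)=\frac{x(1-e^{-x})}{P_2(x)}.$$
The function $\varpi(x)$ is the mean of $\mathrm{Poi}(x)$ conditioned to be at least $2$, so it increases strictly from $2$ to $\infty$. Thus $\psi>0$ exactly when $x>x_H$, where we set $x_2=0$.

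Put $\iota=(e^x-1)/x$. Since $\iota>e^{x/2}$, we have $\iota^2-1>x\iota$, and so $\varpi=x\iota/(\iota-1)<\iota+1$. The derivative of $\log\mathcal C$ has the sign of $\iota-(H-1)$. Therefore $\mathcal C$ increases strictly on $(x_H,\infty)$, from $c_H$ to $\infty$.

If $q>0$, then $\nu_\infty>0$, and (10) forces $x>x_H$. Hence $c>c_H$ and $q=q_*$. Conversely, if $c>c_H$, then $\psi(q_*)>0$. Step 3 gives $\nu_\infty>0$, and hence $q>0$. ∎

### B.4 Proof of Corollaries 1 and 2

Let $\rho=0$. If $c\le c_H$, Theorem 2 gives $\ell_t(\bar u_t,\xi_\theta)\to0$ almost surely as $\tau\to\infty$. Apply Theorem 1(ii) at a continuity point in $[\beta/2,\beta]$.

If $c>c_H$, then $(1-\bar u_t)^2$ is bounded away from zero for $\tau$ beyond some $\tau_0$. For $\tau\le\tau_0$, we have $\bar u_t^2\xi_\theta\ge u_*^2e^{-2H\tau_0}$. So $\ell_t(\bar u_t,\xi_\theta)\ge2\beta_0$ for some $\beta_0>0$ and all $\tau$. This proves Corollary 1.

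For Corollary 2, revealing $Y$ shows that the Bayes risk is at least $dR_{\rm Or}(\rho^2)$. The maximizer of $\langle x_t,\mu_m\rangle$ equals $Y$ w.o.p., so this bound is attained up to $o(d)$. Since $R_{\rm Or}$ is strictly increasing, Theorem 2 completes the proof. ∎

### B.5 Proof of Proposition 2

(i) For a fixed assignment of routes, the least-squares residual is chi-squared with $dn_M\le dM$ degrees of freedom. It falls below its mean by $\varepsilon Md$ with probability at most $e^{-\varepsilon^2Md/4}$. There are at most $(K^H+1)^M=e^{o(Md)}$ assignments. A union bound and (11) give the claim for $c>c_H$. For $c\le c_H$ it is trivial.

(ii) By Lemmas 3(ii) and 5, with probability $1-o(1)$ the attention output is within $1/M$ of one of $K^H$ vectors $z$. These vectors do not depend on the test example. The residual is then $u_tz+n+O(1/M)$, where
$$n=(1-u_t)\sigma_t\epsilon-u_tx_0\sim\mathcal N\big(0,2\ell_t(u_t,1)I\big).$$
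The projections of $n$ on all $K^H$ lines $\mathbb Rz$ have length $\tilde O(1)$. Hence $\|u_tz+n\|^2\ge\|n\|^2-\tilde O(1)$, and the claim follows from (9). ∎

## C Proof of Key Lemmas

### C.1 Proof of Lemma 1

Let $a_e$ be the indicator vector of edge $e$. The Woodbury and Sherman–Morrison identities give
$$\Xi_E(s)=s(s+G_E)^{-1}_{oo}=\Big(1+a_o^\top\Big(s+\sum_{e\in E\setminus o}a_ea_e^\top\Big)^{-1}a_o\Big)^{-1},\tag{12}$$
which increases with $E$. Every $\pi_E$ has mean $H$, so the family is tight. Convergence of the transforms therefore gives weak convergence. The bound on the mean follows from Fatou's lemma. ∎

### C.2 Proof of Lemma 2

**Step 1: the initial attention is sparse but not saturated.** By (5), $b_j$ is the softmax of $\kappa'(n_1,\dots,n_K)$, where the $n_k$ are independent standard Gaussians and $8\sqrt{\log K}\le\kappa'\le C\sqrt{\log K}$. We claim that for every fixed $\omega>0$,
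$$\mathbb E\sum_k\sqrt{b_{jk}}\le4,\qquad\Pr\big(\text{the second largest }b_{jk}\text{ is at least }M^{-\omega}\big)\to1.\tag{13}$$

Let $\varphi$ and $Q$ be the Gaussian density and upper tail, so that $\varphi(x)\le(1+x_+)Q(x)$. Put $n_*=\max_{k\ge2}n_k$, and note that $\mathbb EQ(n_*)=1/K$. We have $\sqrt{b_{j1}}\le\min(1,e^{\kappa'(n_1-n_*)/2})$. When $n_*\le\kappa'/4$, the conditional mean of this bound is at most
$$Q(n_*)+\frac{\varphi(n_*)}{\kappa'/2-n_*}\le3Q(n_*).$$
Also $\Pr(n_*>\kappa'/4)\le Ke^{-\kappa'^2/32}\le1/K$. This proves the first claim.

It follows that the largest weight, which is at least $(\sum_k\sqrt{b_{jk}})^{-2}$, exceeds $M^{-\omega/2}$ with probability $1-o(1)$. Let $n_{(1)}\ge n_{(2)}$ be the top two Gaussians. Since $Q(x+y)\le e^{-xy}Q(x)$ for $y\ge0$,
$$\Pr\big(n_{(1)}-n_{(2)}\ge y,\ n_{(2)}\ge\sqrt{\log K}\big)=K\,\mathbb E\big[Q(n_*+y);\,n_*\ge\sqrt{\log K}\big]\le e^{-y\sqrt{\log K}}.$$
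The event $n_{(2)}\ge\sqrt{\log K}$ has probability $1-o(1)$. Taking $y=\omega\log M/(2\kappa')$ proves the second claim.

**Step 2: a margin.** Fix a mode $m$ and a head, and put $N_k=\sum_{j\in I_m}b_{jk}(1-b_{jk})$. Then $\sum_k\Phi_{mk}=0$, and w.o.p. $|\Phi_{mk}|\le M^\omega N_k$ for all $k$.

Given the keys, both $\Phi_{mk}$ and $\Phi_{mk}-\Phi_{ml}$, for $l\ne k$, are centered Gaussians. In each, the part involving $v_k$ is $\sum_jc_j\chi_{jk}$ with $c_j\ge\sqrt{\alpha_j}\,b_{jk}(1-b_{jk})$. Since $\langle x_i,x_j\rangle\ge d/2$ on $I_m$, both standard deviations are at least $N_k/C$.

By (13), with probability $1-o(1)$ we have $\sum_k\sqrt{N_k}\le M^\omega$ and $\max_kN_k\ge M^{-\omega}$. Gaussian anti-concentration then gives $\max_k|\Phi_{mk}|\ge M^{-2\omega}$ with probability $1-o(1)$. Because the scores sum to zero,
$$M^{-2\omega}\le\sum_k(\Phi_{mk})_+\le\big(\max_k\Phi_{mk}\big)^{1/2}\sum_k|\Phi_{mk}|^{1/2}\le\big(\max_k\Phi_{mk}\big)^{1/2}M^{3\omega/2}.$$
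Thus $\max_k\Phi_{mk}\ge M^{-7\omega}$.

If the top two scores are within $M^{-30\omega}$, both of their indices have $N_k\ge M^{-9\omega}$. There are at most $M^{6\omega}$ such indices. Given the keys, the probability that two of them have scores this close is at most $CM^{12\omega}M^{-21\omega}=o(1)$. Taking $\omega=\zeta/240$, the top gap exceeds $2M^{-\zeta/4}$ with probability $1-o(1)$, uniformly in $m$.

**Step 3: decoupling.** Fix $r$ distinct modes. For each slot, the logits of their $\tilde O(1)$ examples can be written as $\kappa\sqrt{\log K}\,\Sigma^{1/2}n$. Here $\Sigma=(\langle y_i,y_j\rangle/d)$, and the standard Gaussian vectors $n$ are independent across slots.

Let $\Sigma_0$ be the block-diagonal part of $\Sigma$, with one block per mode. By (5),
$$\|\Sigma^{1/2}-\Sigma_0^{1/2}\|\le\|\Sigma-\Sigma_0\|^{1/2}=\tilde O(M^{-\zeta/2}).$$
Replace $\Sigma$ by $\Sigma_0$, and do the same for the variables $\chi_{jk}$. The resulting weights $\tilde b_j$ and scores $\tilde\Phi_m$ are independent across modes and heads, and each mode keeps its original law. Moreover,
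$$b_{jk}=\big(1+\tilde O(M^{-\zeta/2})\big)\tilde b_{jk},\qquad\|\Phi_m-\tilde\Phi_m\|_\infty=\tilde O(M^{-\zeta/2}).$$

The law of each $\tilde\Phi_m$ is invariant under permutations of the slots. Up to a negligible event, the prescribed routes occur only if they are the unique maximizers of the $\tilde\Phi_m$. They do occur if, in addition, all top gaps of the $\tilde\Phi_m$ exceed $2M^{-\zeta/4}$. By Step 2, both of these events have probability $(1+o(1))K^{-Hr}$.

**Step 4: slot loads.** Fix a slot and put $Z_m=\sum_{j\in I_m}b_{jk}\le2\log^2M$. By symmetry, $\mathbb EZ_m=|I_m|/K$. By Step 3, a product of the $Z_m$ over $i$ distinct modes has mean $\tilde O(K^{-i})$. Expanding the power gives $\mathbb E(\sum_mZ_m)^r=\tilde O(1)$ for every fixed $r$. Markov's inequality with arbitrarily large $r$, followed by a union bound over slots, finishes the proof. ∎

### C.3 Proof of Lemma 3

The key gradient of one example is
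$$u_t\,b_{hk}\Big\langle f-x_0,\ v_{hk}-\sum_lb_{hl}v_{hl}\Big\rangle x_t.\tag{14}$$
Initially $u_t=1$, and w.o.p. all values have norm at most $2\delta$. Hence, in each head,
$$w_k^{(1)}=w_k^{(0)}+\frac\Lambda d\sum_j\big(\phi_{jk}+O(\delta b_{jk})\big)y_j,\qquad\Lambda=\frac{\eta_w\delta d}B\ge M^{C_0-2}.$$

(i) For a fresh input from mode $m$, w.o.p. $\langle w_k^{(0)},x_t\rangle=\tilde O(1)$ and
$$\langle y_j,x_t\rangle/d=\sqrt{\alpha_j\bar\alpha_t}\,\mathbb 1\{Y_j=m\}+O(M^{-\zeta})\quad\text{for all }j.$$
Lemma 2 gives $\sum_j|\phi_{jk}|=\tilde O(M^{\zeta/2})$. Admissible keys therefore have logits
$$\Lambda\big(\sqrt{\bar\alpha_t}\,\Phi_{mk}+\tilde O(M^{-\zeta/2})\big)+\tilde O(1).$$
If $m$ is routed and $C_0\ge4$, its slot leads by at least $M$ in every head.

(ii) With probability $1-o(1)$, all initial logits on the first batch are $O(\log M)$. Then all $b_{jk}\ge M^{-C_1}$, where $C_1$ depends only on $\kappa$ and $\rho$. Condition on such initial keys.

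For $k\ne l$, the quantity $p=\|w_k^{(1)}-w_l^{(1)}\|^2$ is a polynomial of degree at most four in the initial values. The part of $w_k^{(1)}-w_l^{(1)}$ that is of total degree one and involves $v_k$ is $(\eta_w/B)Jv_k$, where
$$J=\sum_jb_{jk}(1-b_{jk}+b_{jl})\,y_jx_j^\top.$$
It is orthogonal in $L^2$ to the remaining terms. The matrix $J$ has rank at most $B$, and $\operatorname{tr}J\ge BM^{-2C_1}d/C$ by (5). Hence
$$\mathbb Ep\ge\frac{\eta_w^2\delta^2}{B^2d}\|J\|_F^2\ge\frac{\eta_w^2\delta^2}{B^3d}(\operatorname{tr}J)^2\ge\Gamma^2M^{-4C_1-4}.$$

Apply the Carbery–Wright inequality with $\varepsilon=M^{-12}$ and take a union bound over pairs. With probability $1-o(1)$, any two keys in a head are at distance at least $\Gamma M^{-2C_1-8}$. Admissible keys keep half this distance.

Each logit difference is Gaussian in $\epsilon$, with standard deviation at least $\Gamma M^{-2C_1-8}/C$. So the probability that some difference is smaller than $\sqrt\Gamma$ in absolute value is at most $CM^{2C_1+10}/\sqrt\Gamma$. This is at most $M^{-10}$ when $C_0\ge4C_1+41$. ∎

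### C.4 Proof of Lemma 4

Prescribe the routes of $r$ modes, and let $J$ be a set of slots of bounded size. Consider the event that these routes occur and no other route meets $J$. By Lemma 2, the $i$-th term in its inclusion–exclusion expansion is
$$(1+o(1))K^{-Hr}(\lambda|J|)^i/i!.$$
Bonferroni's inequalities show that the event has probability $(1+o(1))K^{-Hr}e^{-\lambda|J|}$. The same formula holds for independent uniform routes.

The event that one or two given roots have prescribed disjoint tree neighborhoods is a disjoint union of such events. Its limiting probability is therefore the same as for independent uniform routes. In that model, breadth-first exploration gives independent copies of the stated Poisson trees. These limiting probabilities sum to one, so Chebyshev's inequality gives local convergence in probability.

The root of $\mathcal T$ is irregular with probability at most $H\Pr(\mathrm{Poi}(\lambda)\ge\Delta)\le\varepsilon_\Delta$.

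Since $\|G\|\le H\Delta$, Taylor polynomials approximate $(e^{-2\theta G})_{mm}$ uniformly by functions of finite neighborhoods. Its empirical law thus converges to the law of the same quantity $\xi_\theta^\Delta$ for the regular edges of $\mathcal T$. These edge sets increase to $\mathcal T$ as $\Delta\to\infty$. Once the root is regular, Lemma 1 shows that their transforms increase to that of $\pi$. Hence $\xi_\theta^\Delta\to\xi_\theta$ almost surely. All these quantities lie in $[0,1]$ and are $2H$-Lipschitz in $\theta$. This gives the uniformity and the convergence of the trace. ∎

### C.5 Proof of Lemma 5

Condition on a first step for which Lemma 3 holds and the irregular fraction is at most $2\varepsilon_\Delta$. The update rules give w.o.p.
$$\|D_1\|_F^2=O(M+d)=o(Md),\qquad u_t^{(1)}=1+O(1/M).$$
Let $s_*$ be the first $s\ge1$ at which a gate leaves $[u_*/2,2]$, or $\|D_s\|_F^2>M^2d$, or the keys cease to be admissible. Put $\bar s=\min(s_*,S)$.

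**Step 1: the reference dynamics.** For $s<\bar s$ we have $p_s\le4$. The largest row norm $n_s$ of $V_s^\circ$ therefore satisfies
$$n_{s+1}\le n_s+\frac{4\eta\Delta}M\big(2\sqrt d+Hn_s\big).$$
Hence $n_s\le C_\Delta\sqrt d$ for $s\le\bar s$.

Next, $U-AV_s^\circ=F_sU$, where $F_s=\prod_{1\le i<s}(I-\eta p_iG/M)$. In the maximum-row-sum norm, $\|F_s\|\le C_\Delta$ and $\|F_s-e^{-\theta_sG}\|\le C_\Delta/M$. Assumption 1 gives
$$\|(F_sU)_m\|^2/d=(F_s^2)_{mm}+O(C_\Delta M^{-\zeta}),$$
which proves (7) for $s\le\bar s$.

**Step 2: an energy estimate.** Let $s<\bar s$. The value gradient of one example is $ubr^\top$. By Lemma 3(i), up to a negligible error,
$$\mathbb E_s\big[ub\,r^{\circ\top};\ Y\text{ regular}\big]=\frac{p_s}MA^\top(AV_s^\circ-U).$$
Hence, again up to a negligible error,
$$\mathbb E_sD_{s+1}=D_s-\eta\,\mathbb E_s[ub\,\tilde r^\top],\qquad\tilde r=uD_s^\top b+r^\circ\,\mathbb 1\{Y\text{ irregular}\}.$$

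Put $\mathcal I=\mathbb E_s[\|r^\circ\|^2;\,Y\text{ irregular}]$. By Step 1, $\mathcal I\le C_\Delta\varepsilon_\Delta d$ wherever the irregular modes attend. Using $\|ub\|^2\le4H$, we have
$$2\big\langle D_s,\mathbb E_s[ub\,\tilde r^\top]\big\rangle\ge\mathcal E_s-\mathcal I,\qquad\big\|\mathbb E_s[ub\,\tilde r^\top]\big\|_F^2\le8H(\mathcal E_s+\mathcal I).$$
The minibatch gradient has total variance at most $8H(\mathcal E_s+C_\Delta d)/B$. Since $16H\eta\le1/2$, these bounds combine to
$$\mathbb E_s\|D_{s+1}\|_F^2\le\|D_s\|_F^2-\frac\eta2\mathcal E_s+\eta d\big(C_\Delta\varepsilon_\Delta+o(1)\big).$$
Summing up to the stopping time gives
$$\mathbb E\Big[\|D_{\bar s}\|_F^2+\frac\eta2\sum_{1\le s<\bar s}\mathcal E_s\Big]\le Md\big(C_\Delta\varepsilon_\Delta+o(1)\big).\tag{15}$$

**Step 3: the gates.** Each update subtracts from $u_t$ the factor $\eta/M$ times the batch average of
$$Z=\frac Td\,\mathbb 1\{\text{the example has level }t\}\,\big\langle r,\ V_s^\top b-x_0-\sigma_t\epsilon\big\rangle.$$
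Define $Z^\circ$ in the same way from $r^\circ$ and $V_s^\circ$. For $s<\bar s$, the bound $u\ge u_*/2$ and Step 1 give
$$\mathbb E_s|Z-Z^\circ|\le C_\Delta\sqrt{\mathcal E_s/d}+C\mathcal E_s/d,\qquad\mathbb E_s(Z^\circ)^2\le C_\Delta.$$
Lemma 3(i), (7) and Lemma 4 give, uniformly in $s<\bar s$,
$$\mathbb E_sZ^\circ=u_t^{(s)}(\sigma_t^2+\rho^2+\nu_{\theta_s})-\sigma_t^2+o_*(1).$$

By (15) and Cauchy–Schwarz, the accumulated effect of $Z-Z^\circ$ is $o_*(1)$. By Doob's inequality, so is that of $Z^\circ-\mathbb E_sZ^\circ$. Therefore, uniformly for $s\le\bar s$,
$$u_t^{(s)}=1+\frac\eta M\sum_{1\le i<s}\big[\sigma_t^2-u_t^{(i)}(\sigma_t^2+\rho^2+\nu_{\theta_i})\big]+o_*(1).$$
Together with the definition of $\theta_s$, this is a perturbed Euler scheme for (2). The vector field is Lipschitz for bounded gates. The discrete Grönwall inequality therefore gives (9) for $s\le\bar s$, including the endpoint.

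**Step 4: the process does not stop.** We rule out each cause of $s_*\le S$.

- Since $\bar u_t\in[u_*,1]$, Step 3 shows that a gate causes stopping with probability $o_*(1)$.
- By (15) and Markov's inequality, $\|D_{\bar s}\|_F^2>M^2d$ has probability $o(1)$.
- At most $M^3$ examples are used at iterations $1\le s<\bar s$. By Lemma 3(ii), with probability $1-o(1)$ each has $b_{hk}(1-b_{hk})\le Ke^{-\sqrt\Gamma}$ for all slots. Inputs, values and residuals have polynomially bounded norms w.o.p. By (14), every key then moves in total by at most $d^{-1/2}\Gamma M^Ce^{-\sqrt\Gamma}<d^{-1/2}$.

Hence $\Pr(s_*\le S)=o_*(1)$. On the complementary event, Steps 1 and 3 give (7) and (9), and
$$\|V_s\|_F^2\le2M^2d+C_\Delta Md\le M^3d.$$
Finally, (8) follows from (15) and Markov's inequality. ∎
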